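# How many dates determine the price of hedging under multiple risk constraints?

Claude

*Autonomous unpublished manuscript*

**Abstract** We consider the least capital needed to hedge a stochastic benchmark when an expected loss constraint is imposed at each of $n$ dates, and ask how much this capital can fall if only the best $m$ constraints are kept. For benchmarks in $[0,1]$, nonnegative wealth and tolerances bounded away from zero, we give bounds that depend neither on $n$, nor on the market, nor on the regularity of the benchmark. For a fixed small tolerance, the worst-case error has exact order $m^{-1/2}$ for the expected shortfall and $(\log m)/m$ for every power loss with exponent above one. For quantile constraints in complete markets that are atomless from the first date, it has order $m^{-1/3}$, up to a factor $(\log m)^{1/3}$. For the exponential loss, with unrestricted wealth and a bounded benchmark in a complete market with independent returns of finite entropy, the exact order is $1/m$.

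**Keywords** Multiple risk constraints · Shortfall risk · Quantile hedging · Randomized stopping · Helly-type theorems

**Mathematics Subject Classification** 91G10 · 60G42 · 52A35

## 1 Introduction

An institution that holds assets against future liabilities may have to keep its shortfall risk below a given level at every reporting date. Each date adds a constraint, and may raise the capital required today. It is natural to ask how many of these dates matter.

Hedging under one loss constraint goes back to Föllmer and Leukert [7, 8]. Jiao, Klopfenstein and Tankov [12] study the cheapest portfolio $M$ satisfying the European-style constraints
$$\mathbb E[\ell(M_k-S_k)]\le\alpha_k,\qquad k=1,\dots,n,$$
for a benchmark $S$ and a loss function $\ell$. Their dynamic programming principle carries one state variable per constraint. Related work treats a joint success probability over several dates [3], several quantile constraints at maturity [2], and running constraints in continuous time [6].

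In two cases solved in [12], a single constraint determines the price. The first is the expected shortfall $\ell(x)=x^-$ with a nondecreasing benchmark in a complete risk-neutral market (Proposition 3.7 there). The second is the exponential loss with a deterministic benchmark and independent returns (Proposition 4.4 there).

We show that an approximate form of this reduction holds much more generally. Let $V$ be the price under all the constraints, and $V_m$ the largest price produced by at most $m$ of them. Suppose that $0\le S_k\le1$, that wealth must stay nonnegative, and that $\alpha_k\ge\alpha>0$. For small $\alpha$ and $\mu=\alpha m\ge2$, the worst case of $V-V_m$ is as follows.

| Constraint | Markets | Order of the worst case |
|---|---|---|
| $\mathbb P(M_k<S_k)\le\alpha_k$ | complete, atomless from date 1 | $\mu^{-1/3}$, up to $(\log m)^{1/3}$ |
| $\mathbb E[(S_k-M_k)^+]\le\alpha_k$ | complete or incomplete | $\mu^{-1/2}$ |
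| $\mathbb E[((S_k-M_k)^+)^p]\le\alpha_k$, $p>1$ | complete or incomplete | $(\log\mu)/\mu$ |

These are not time discretization estimates. Successive benchmark values may be independent, and the market price of risk may be arbitrarily large. We also extend the complete market case of [12, Proposition 4.4] to bounded random benchmarks, with sharp rate $1/m$. By contrast, the next-period constraints of [12] admit no reduction of this kind.

To our knowledge, the question has not been studied before. The closest general results are the Helly theorems without dimension [1, 11]. In a complete risk-neutral market, applying [1] to terminal values of martingales gives a bound of order $1/(\alpha\sqrt m)$ for the expected shortfall. That route is not uniform over markets, gives no rate faster than $m^{-1/2}$, and does not cover the nonconvex quantile constraints.

Our upper bounds sample the Lagrange multipliers, as in Maurey's empirical method [15]. For convex power losses, the sampled dual variable must then be repaired in an adapted way. Here we borrow from online allocation the truncation argument of Gallego and van Ryzin [10] and the principle of re-solving, which underlies the logarithmic regret in [5, 14]. For quantile constraints, we use chaining with relative deviations [4] and a bracketing lemma: extra capital $4\delta$ makes room above any portfolio in $[0,1]$ for a process with at most $2\delta^{-2}$ constant pieces on every path.

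Section 2 states the results. Section 3 proves the upper bounds, and Sect. 4 gives the examples that establish the lower bounds. Two technical lemmas are deferred to Appendix A.

## 2 Problem formulation and main results

Let $(\Omega,\mathcal F,(\mathcal F_k)_{k=0}^n,\mathbb P)$ be a filtered probability space with $\mathcal F_0$ trivial. We write $\mathbb E$ and $\mathbb E_k$ for the expectation and the $\mathcal F_k$-conditional expectation under $\mathbb P$. As in [12], the interest rate is zero and one of the following holds.

**(C)** $\mathcal Q=\{\mathbb Q\}$ for a probability $\mathbb Q$ equivalent to $\mathbb P$.

**(NC)** $\mathcal Q$ is the nonempty set of equivalent martingale measures of finitely many nonnegative adapted price processes.

A *portfolio* is a process that is a supermartingale under every measure in $\mathcal Q$. Given an adapted benchmark $S$, a class of admissible portfolios and $A\subset\{1,\dots,n\}$, let
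$$V(A)=\inf\{M_0: M\text{ admissible},\ \mathbb E[\ell(M_k-S_k)]\le\alpha_k\text{ for }k\in A\}.$$
Set $V=V(\{1,\dots,n\})$ and $V_m=\max_{|A|\le m}V(A)$. Let $\ell_0(x)=1_{\{x<0\}}$, and $\ell_p(x)=(x^-)^p$ for $p\ge1$.

**Assumption 2.1** The loss is $\ell_p$ with $p=0$ or $p\ge1$. The admissible portfolios are the nonnegative ones, $0\le S_k\le1$, and $\alpha_k\ge\alpha>0$. If $p=0$, then (C) holds and $\mathcal F_1$ is atomless.

Under this assumption we may replace $M$ by $M\wedge1$. Let $\Delta_p(\alpha,m)$ be the supremum of $V-V_m$ over all $n$, markets, benchmarks and tolerances satisfying Assumption 2.1.

**Theorem 2.2** *Let $\mu=\alpha m\ge2$. With a universal constant $C$, and for every $p>1$,*
$$\Delta_0\le C\Big(\frac{\log m}{\mu}\Big)^{1/3},\qquad \Delta_1\le\sqrt{\frac2\mu},\qquad \Delta_p\le\frac2\mu\Big(1+\frac{2p(p+1)}{p-1}\log\mu\Big).$$
*If moreover $\alpha\le2^{-p-3}$ for the exponent $p$ concerned, then*
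$$\Delta_0\ge\frac1{220\,\mu^{1/3}},\qquad \Delta_1\ge\frac1{32\sqrt\mu},\qquad \Delta_p\ge c_p\frac{\log\mu}{\mu},$$
*where $c_p>0$ depends only on $p>1$. The lower bounds already hold for complete markets with $\mathbb Q=\mathbb P$.*

Thus, if every choice of $m$ constraints can be met from the capital $x$, then all $n$ can be met from any capital above $x+\Delta_p$. The statement concerns capital only. The best dates depend on the model, and a hedge designed for them need not satisfy the other constraints. We do not know whether the logarithm is needed when $p=0$.

**Theorem 2.3** *Let (C) hold with density process $Z$. Assume that $U_k=Z_k/Z_{k-1}$ is independent of $\mathcal F_{k-1}$ and that $\mathbb E[U_k\log U_k]<\infty$. Let $\ell(x)=e^{-x}$, let all portfolios be admissible, and let $\alpha_k>0$. If each $S_k$ takes values in a deterministic interval of length $b$, which may depend on $k$, then for $m\ge1$,*
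$$V-V_m\le\min\{b,\ 24e^{8b}/m\}.$$
*For given $b$, the supremum of $V-V_m$ over these problems is at least $\tanh^2(b/2)/(4m)$.*

The case $b=0$ is the one-date reduction of [12, Proposition 4.4(2)].

**Remark 2.4** The upper bound for $p=0$ extends to every nonnegative $\mathbb Q$-integrable benchmark, after multiplication by $\sup_\tau\mathbb E^{\mathbb Q}[S_\tau]$, where $\tau$ ranges over stopping times. Indeed, quantile constraints are invariant under a change of numéraire. It suffices to take as numéraire the martingale part of the Snell envelope of $S$ plus a small constant.

## 3 Upper bounds by sampling the multipliers

Assumption 2.1 is in force in Sects. 3.1–3.4. The symbols $\mathbf P$ and $\mathbf E$ refer to an auxiliary finite probability space, used only to select dates.

### 3.1 Multipliers and duality

For $\lambda\in\mathbb R_+^n$, let
$$F(\lambda)=\inf_{M\text{ admissible}}\Big\{M_0+\sum_k\lambda_k\mathbb E[\ell(M_k-S_k)]\Big\}.$$

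**Lemma 3.1** *There is $\lambda\in\mathbb R^n_+$ with $\Lambda:=\sum_k\lambda_k\le1/\alpha$ such that every random vector $\tilde\lambda\ge0$ with mean $\lambda$ satisfies*
$$(V-V_m)\,\mathbf P(|\operatorname{supp}\tilde\lambda|\le m)\le F(\lambda)-\mathbf E[F(\tilde\lambda)].\tag{3.1}$$

*Proof* By Lemma A.1, the price is a convex function of the tolerances. It is finite and nonincreasing on $(0,\infty)^n$. If $-\lambda$ is a subgradient at $(\alpha_k)$, then $V=F(\lambda)-\sum_k\lambda_k\alpha_k$. Since $V\ge0$ and $F\le1$, we get $\alpha\Lambda\le1$.

By weak duality, $F(\tilde\lambda)-\sum_k\tilde\lambda_k\alpha_k\le V(\operatorname{supp}\tilde\lambda)$. Hence $V-F(\tilde\lambda)+\sum_k\tilde\lambda_k\alpha_k$ is nonnegative, and it is at least $V-V_m$ when the support has at most $m$ points. Take expectations. □

Let $\mathcal Z$ be the set of strictly positive $\mathbb P$-martingales $Z$ with $Z_0=1$ such that $ZM$ is a $\mathbb P$-supermartingale for every bounded portfolio $M$. We write $\mathbb E^Z$ for the expectation under $Z_n\cdot\mathbb P$. An *exercise plan* is an adapted process $q\ge0$ with $\sum_{k=1}^nq_k\le1$. Its remaining mass $r_k=1-\sum_{j<k}q_j$ is predictable, and
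$$\sum_kq_kM_k+r_{n+1}M_n=M_0+\sum_kr_k(M_k-M_{k-1}).\tag{3.2}$$
Any adapted $q\ge0$ can be *truncated* to a plan by cutting it off when its running sum reaches one. The mass removed is $(\sum_kq_k-1)^+$. So for $Z\in\mathcal Z$ and any portfolio with values in $[0,1]$,
$$\mathbb E^Z\Big[\sum_kq_kM_k\Big]\le M_0+\mathbb E^Z\Big[\Big(\sum_kq_k-1\Big)^+\Big].\tag{3.3}$$

Now let $p\ge1$, and define for $y,l\ge0$
$$G_k(y,l)=\min_{0\le x\le1}\{yx+l\,\ell_p(x-S_k)\}.$$
This function is positively homogeneous, and $0\le G_k\le y$. As a function of $y$, it is nondecreasing, 1-Lipschitz, and constant on $[pl,\infty)$. Lemma A.2 states that
$$F(\lambda)=\sup_{Z\in\mathcal Z,\ q\text{ plan}}\ \sum_k\mathbb E[G_k(Z_kq_k,\lambda_k)],\qquad\lambda\in\mathbb R^n_+.\tag{3.4}$$

Take $\lambda$ from Lemma 3.1 and put $\gamma=2/\mu$. Let $\pi_k=1\wedge(\lambda_k/\gamma)$ if $\lambda_k>0$, and $\pi_k=1$ otherwise. Let the $\eta_k$ be independent, equal to $1/\pi_k$ with probability $\pi_k$ and to zero otherwise. The vector $\tilde\lambda_k=\eta_k\lambda_k$ has mean $\lambda$, and its expected support size is at most $\Lambda/\gamma\le m/2$. By Markov's inequality,
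$$V-V_m\le2\big(F(\lambda)-\mathbf E[F(\tilde\lambda)]\big).\tag{3.5}$$

In the next two subsections we fix a pair $(Z,q)$ in (3.4), with value $v$, and bound $v-\mathbf E[F(\tilde\lambda)]$. Replacing $q_k$ by $q_k\wedge(p\lambda_k/Z_k)$ does not change $v$. We may therefore assume that $q_k=0$ when $\lambda_k=0$, and that
$$Z_kq_k/\pi_k\le p\gamma\qquad\text{whenever }\pi_k<1.\tag{3.6}$$
This inequality is what makes the estimates independent of the market.

### 3.2 Expected shortfall

Let $p=1$, and use the truncation of $(\eta_kq_k)$ in formula (3.4) for $F(\tilde\lambda)$. Homogeneity and the Lipschitz property of $G_k$ give
$$v-\mathbf E[F(\tilde\lambda)]\le\mathbb E^Z\mathbf E\Big[\Big(\sum_k(\eta_k-1)q_k\Big)^+\Big]\le\frac12\Big(\sum_{k:\pi_k<1}\frac{\mathbb E[Z_kq_k^2]}{\pi_k}\Big)^{1/2}\le\frac{\sqrt\gamma}2.$$
The last step uses (3.6) and $\sum_kq_k\le1$. By (3.5), $\Delta_1\le\sqrt{2/\mu}$. □

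### 3.3 Power losses

Let $p>1$, $a=1/(p-1)$ and $\kappa=1+2a=(p+1)/(p-1)$.

*Step 1: A second-order estimate.* For $l>0$, the derivative of $G_k(\cdot,l)$ is $x(y)=(S_k-(y/(pl))^a)^+$. It lies in $[0,1]$ and is $a$-Lipschitz as a function of $\log y$. Hence
$$|x(ty)-x(y)|\le1\wedge(a|\log t|)\le\kappa|1-t^{-1/2}|,\qquad t>0.$$
For $t<1$, the last inequality follows from $|\log t|\le2(t^{-1/2}-1)$. For $t=e^s>1$, it follows from $1-e^{-s/2}\ge s/(2+s)$. Integrating in $t$ from $1$ to $R\ge0$ gives
$$G_k(Ry,l)\ge G_k(y,l)+y\,x(y)(R-1)-\kappa y(\sqrt R-1)^2.\tag{3.7}$$

*Step 2: Repairing the plan.* Replace $q$ by $(1-1/\mu)q$. This preserves (3.6) and lowers the value by at most $1/\mu$. Now $r_{n+1}\ge1/\mu$, so the rates $h_k=q_k/r_k$ are less than one and
$$\sum_kh_k\le-\sum_k\log(1-h_k)=-\log r_{n+1}\le\log\mu.\tag{3.8}$$
Let $\Gamma_k=\{h_k\le\pi_k\}\in\mathcal F_k$, and define
$$\rho_k=\frac{1-\eta_kh_k}{1-h_k}1_{\Gamma_k}+1_{\Gamma_k^c},\qquad R_k=\prod_{j<k}\rho_j,\qquad\tilde q_k=\eta_kR_kq_k1_{\Gamma_k}.$$
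Then $0\le\tilde q_k\le R_kr_k-R_{k+1}r_{k+1}$, so $\tilde q$ is a plan for every value of $\eta$.

*Step 3: The cost of the repair.* Fix $\omega$. The $\rho_j$ are independent, nonnegative and of mean one. Therefore
$$\mathbf E[(\sqrt{R_k}-1)^2]=2\Big(1-\prod_{j<k}\mathbf E[\sqrt{\rho_j}]\Big)\le\sum_{j<k}\mathbf E[(\sqrt{\rho_j}-1)^2]\le\sum_{j<k}\operatorname{Var}\rho_j.$$
The variance vanishes unless $\omega\in\Gamma_j$ and $\pi_j<1$. In that case $1-\pi_j\le1-h_j$, and
$$\Big(\sum_{k>j}q_k\Big)\operatorname{Var}\rho_j\le r_j(1-h_j)\frac{h_j^2(1-\pi_j)}{(1-h_j)^2\pi_j}\le\frac{q_jh_j}{\pi_j}.$$
Since $R_k$ is independent of $\eta_k$, homogeneity and (3.7) give, on $\Gamma_k$,
$$G_k(Z_kq_k,\lambda_k)-\mathbf E[G_k(Z_k\tilde q_k,\tilde\lambda_k)]\le\kappa Z_kq_k\,\mathbf E[(\sqrt{R_k}-1)^2].$$
On $\Gamma_k^c$ we have $\pi_k<1$, and the left-hand side is at most $Z_kq_k\le Z_kq_kh_k/\pi_k$. Summing, and using (3.6) and (3.8), we obtain
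$$v-\mathbf E[F(\tilde\lambda)]\le\frac1\mu+\kappa\sum_{j:\pi_j<1}\frac{\mathbb E[Z_jq_jh_j]}{\pi_j}\le\frac1\mu+\kappa p\gamma\log\mu.$$
The bound on $\Delta_p$ follows from (3.5). □

### 3.4 Quantile constraints

A bounded $\mathbb Q$-supermartingale may oscillate many times with high $\mathbb P$-probability. The next lemma deals with this by trading on the oscillations, and using the gains to widen the admissible error. It modifies the classical jump-counting construction of [13] by letting the thresholds grow.

**Lemma 3.2** *Let $M$ be a portfolio with values in $[0,1]$, and let $0<\delta\le1$. There are an adapted process $X$ and a portfolio $M'$ such that $M\le X\le M'$, $M'_0=M_0+4\delta$, and every path of $X$ has at most $2\delta^{-2}$ constant pieces.*

*Proof* Define deterministic thresholds $\varepsilon_i=\delta(1+\sum_{j<i}\varepsilon_j^2)$ for $i\ge0$. Let $\tau_0=0$, and let $\tau_{i+1}$ be the first $k>\tau_i$ with $|M_k-M_{\tau_i}|>\varepsilon_i$, or infinity if there is none. Set $X_k=M_{\tau_i}+\varepsilon_i$ for $\tau_i\le k<\tau_{i+1}$. On this interval, $M\le X\le M+2\varepsilon_i$.

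Let $Y_0=1$ and $Y_k-Y_{k-1}=2(1-M_{\tau_i})(M_k-M_{k-1})$ for $\tau_i<k\le\tau_{i+1}$. The integrand is predictable, bounded and nonnegative, so $Y$ is a portfolio. Summing the identity
$$2(1-u)(w-u)=(w-u)^2+(1-u)^2-(1-w)^2$$
over the successive intervals gives $Y_k\ge\sum_{j<i}\varepsilon_j^2$ on $\{\tau_i\le k\}$. Thus $M'=M+2\delta(1+Y)$ dominates $X$.

Finally, $\varepsilon_{j+1}=\varepsilon_j+\delta\varepsilon_j^2$, so $1/\varepsilon_j-1/\varepsilon_{j+1}\ge\delta/2$ while $\varepsilon_j\le1$. If $\tau_{i+1}$ is finite, then $\varepsilon_i<1$, and hence $1<1/\delta-i\delta/2$. This gives $i+2\le2\delta^{-2}$. □

We use the relative deviation inequality of Vapnik and Chervonenkis; see [4, Theorem 5.1]. Let $\nu_m$ be the empirical measure of $m$ independent draws from a probability $\nu$. If a class $\mathcal D$ of sets has at most $\Pi$ traces on any $2m$ points, then
$$W=\sup_{D\in\mathcal D}\frac{(\nu(D)-\nu_m(D))^+}{\sqrt{\nu(D)}}\quad\text{satisfies}\quad\mathbf P(W>t)\le4\Pi e^{-mt^2/4},$$
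with the convention $0/0=0$. In particular, $\mathbf E[W^2]\le4(1+\log(4\Pi))/m$.

*Proof of the upper bound on $\Delta_0$* Take $\lambda$ from Lemma 3.1. If $\Lambda=0$, then (3.1) gives $V=V_m$. Otherwise let $\nu=\lambda/\Lambda$ and $\tilde\lambda=\Lambda\nu_m$, viewed as measures on the dates. Below, $C$ denotes universal constants.

*Step 1: Uniform deviations.* For fixed $\omega$, consider the sets $\{k:x_k<S_k(\omega)\}$, where $x$ is a real sequence with at most $d=3\cdot4^j$ constant pieces. Counting the cuts and the thresholds shows that these sets have at most $(2m+1)^{2d}$ traces on $2m$ points. Let $\mathcal D_j$ be the class of their differences, and $W_j$ the corresponding supremum. It depends on $\omega$ only through the ordering of $S_1,\dots,S_n$, and is therefore measurable. We have $\mathbf E[W_j^2]\le C4^j(\log m)/m$, and
$$\tilde\lambda(D)\ge(1-\theta)\lambda(D)-\frac{\Lambda W_j^2}{4\theta},\qquad D\in\mathcal D_j,\ \theta>0.\tag{3.9}$$

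*Step 2: Chaining from above.* Fix the sample, an integer $J\ge1$ and a portfolio $M$ with values in $[0,1]$. Let $X^0\equiv1$. For $1\le j\le J$, let $X^j$ be the minimum of $X^{j-1}$ and the process given by Lemma 3.2 with $\delta=2^{-j}$. Then $X^j$ has at most $3\cdot4^j$ pieces.

The sets $A_j=\{k:X^j_k<S_k\}$ increase from $A_0=\emptyset$ and are contained in $\{k:M_k<S_k\}$. Moreover, $A_j\setminus A_{j-1}\in\mathcal D_j$. Since $X^j$ lies below an admissible portfolio with initial value $M_0+4\cdot2^{-j}$, the definition of $F$ gives
$$a_j:=\mathbb E[\lambda(A_j)]\ge F(\lambda)-M_0-4\cdot2^{-j},\qquad0\le j\le J.$$
Put $\theta_0=0$, and $\theta_j=3^{j-J-1}$ for $1\le j\le J+1$. Summation by parts yields
$$\sum_{j=1}^J(1-\theta_j)(a_j-a_{j-1})=\sum_{j=0}^J(\theta_{j+1}-\theta_j)a_j\ge F(\lambda)-M_0-12\cdot2^{-J}.$$
Applying (3.9) to each $A_j\setminus A_{j-1}$, we obtain
$$M_0+\sum_k\tilde\lambda_k\mathbb P(M_k<S_k)\ge F(\lambda)-12\cdot2^{-J}-\Lambda\sum_{j=1}^J\frac{\mathbb E[W_j^2]}{4\theta_j}.$$

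*Step 3: Choice of scale.* The right-hand side does not involve $M$. Take the infimum over $M$ and then the expectation over the sample. Since $\sum_{j=1}^J4^j/\theta_j\le12\cdot4^J$, (3.1) gives
$$V-V_m\le12\cdot2^{-J}+C4^J\frac{\log m}{\mu}.$$
If $\log m\le\mu$, choose $2^{-J}$ within a factor two of $((\log m)/\mu)^{1/3}$. Otherwise use $V-V_m\le1$. □

### 3.5 Exponential loss

We prove the upper bound of Theorem 2.3.

*Step 1: The Lagrangian.* Let $D_k=\sum_{j\le k}\mathbb E[U_j\log U_j]$. Then $\log Z_k-D_k$ is a $\mathbb Q$-martingale. With $M'_k=M_k+\log Z_k-D_k$, we have
$$\mathbb E[e^{S_k-M_k}]=e^{-D_k}\mathbb E^{\mathbb Q}[e^{S_k-M'_k}].$$
After changing the tolerances, we may thus assume that $\mathbb Q=\mathbb P$ and $1\le e^{S_k}\le B:=e^b$.

For $\lambda\ne0$, put $\bar\lambda_k=\sum_{j\ge k}\lambda_j$ and define backwards
$$J_k=\lambda_ke^{S_k}+H_k,\qquad H_k=\exp\mathbb E_k[\log J_{k+1}],$$
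with $H_k=0$ if $\bar\lambda_{k+1}=0$. Then $\bar\lambda_k\le J_k\le B\bar\lambda_k$. Jensen's inequality gives $\mathbb E_k[e^{-M_{k+1}}J_{k+1}]\ge e^{-M_k}H_k$ for every portfolio. Equality holds for the bounded martingale with increments $\log(J_{k+1}/H_k)$, kept constant once $H_k=0$. Hence
$$F(\lambda)=\inf_x(x+e^{-x}H_0)=1+\mathbb E[\log J_1].$$
The price is again finite and convex in the tolerances. The proof of Lemma 3.1 therefore gives a multiplier $\lambda\neq0$ satisfying (3.1). Ignoring the dates after its last positive coordinate, we assume $\lambda_n>0$.

*Step 2: Sampling.* Fix $\varepsilon_1>0$, and put $u_k=\lambda_k/\bar\lambda_k$ and $\varepsilon_{k+1}=\varepsilon_k(1+u_k/(2B))$. Let $N$ be the first date with $\varepsilon_N\ge b$, or $N=n$ if there is none.

Place the whole mass $\bar\lambda_N$ on one date $k\ge N$, drawn with probability $\lambda_k/\bar\lambda_N$. Independently, for $k<N$, set $\tilde\lambda_k=\eta_k\lambda_k$ as in Sect. 3.1, but now with $\pi_k=1\wedge(2B^7u_k/\varepsilon_k)$ when $\lambda_k>0$. Since
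$$\frac1{\varepsilon_k}-\frac1{\varepsilon_{k+1}}\ge\frac{u_k}{3B\varepsilon_k},$$
the expected number of dates selected before $N$ is at most $6B^8/\varepsilon_1$.

*Step 3: Backward induction.* Let $\tilde J,\tilde H$ correspond to $\tilde\lambda$. We claim that $\mathbf E[\log(\tilde J_k/J_k)]\ge-\varepsilon_k$ for $k\le N$. Both $J_N$ and $\tilde J_N$ lie in $[\bar\lambda_N,B\bar\lambda_N]$, and they coincide if $N=n$. So the claim holds at $N$.

Let $k<N$ and $h=\lambda_ke^{S_k}/J_k\in[u_k/B,Bu_k]$. The induction hypothesis gives $\mathbf E[\log\tilde H_k]\ge\log H_k-\varepsilon_{k+1}$. The variable $\tilde H_k$ is independent of $\eta_k$, and $t\mapsto\log(c+e^t)$ is increasing and convex for $c\ge0$. Therefore
$$\mathbf E\Big[\log\frac{\tilde J_k}{J_k}\Big]\ge\log w+\mathbf E[\log(1+(\eta_k-1)h')],\qquad w=h+(1-h)e^{-\varepsilon_{k+1}},\quad h'=\frac hw.$$
By concavity, $\log w\ge-(1-h)\varepsilon_{k+1}\ge-(1-u_k/(2B))\varepsilon_k$.

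The second term vanishes if $\pi_k=1$. Otherwise $h'\le B^3u_k\le\pi_k$, because $\varepsilon_{k+1}\le2b$ and $\varepsilon_k\le B$. Using $\log(1+z)\ge z-z^2/(1+z)$, we bound this term from below by
$$-\frac{h'^2(1-\pi_k)}{(1-h')\pi_k}\ge-\frac{h'^2}{\pi_k}\ge-\frac{u_k\varepsilon_k}{2B}.$$
This proves the claim, so $F(\lambda)-\mathbf E[F(\tilde\lambda)]\le\varepsilon_1$.

For $\varepsilon_1=12B^8/m$, fewer than $m$ dates are selected before $N$ with probability at least $1/2$. Then (3.1) gives the bound $24B^8/m$. Placing all the mass on one random date instead gives $\tilde J_1\ge J_1/B$, and hence $V-V_1\le b$. □

## 4 Examples and lower bounds

In this section (C) holds with $\mathbb Q=\mathbb P$. In the examples for Theorem 2.2, $\alpha_k=\alpha\le2^{-p-3}$, and we let $n\to\infty$ with $m$ fixed.

**Lemma 4.1** *Let Assumption 2.1 hold with $p\ge1$. Suppose that $S_k\in\{0,1\}$ and $\mathbb E[S_k]=2^p\alpha$ for all $k$. Put $\Sigma=(n2^p\alpha)^{-1}\sum_kS_k$. Then $V\ge\frac12-\mathbb E[(\Sigma-1)^+]$.*

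*Proof* For a feasible $M\le1$, Jensen's inequality gives $\mathbb E[M_k\mid S_k=1]\ge\frac12$. Apply (3.3) with $q_k=S_k/(n2^p\alpha)$. □

### 4.1 Expected shortfall and exponential loss

In both examples the $S_k$ are i.i.d. and are all revealed at date 1.

For $p=1$, let them be Bernoulli with mean $2\alpha$. By Lemma 4.1, $\liminf V\ge1/2$. Given $A$ with $|A|=m$, put
$$T=\sum_{k\in A}S_k-2\mu,\qquad\xi=1_{\{T>0\}}-\mathbb P(T>0),\qquad\varepsilon=\frac{\mathbb E|T|}{16\mu}\le\frac14.$$
The portfolio $M_k=\frac12-\varepsilon+\xi/4$, $k\ge1$, lies in $[0,1]$ and costs $\frac12-\varepsilon$. By symmetry, its expected shortfall at each $k\in A$ is
$$\alpha+2\alpha\varepsilon-\frac{\mathbb E[T\xi]}{4m}=\alpha.$$
Let $\sigma^2=\mathbb E[T^2]\ge\mu$. Then $\mathbb E[T^4]\le3\sigma^4+\sigma^2\le4\sigma^4$, and Hölder's inequality gives $\mathbb E|T|\ge\sigma/2$. Hence $\Delta_1\ge\varepsilon\ge1/(32\sqrt\mu)$.

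For Theorem 2.3, let $\alpha_k=1$ and $e^{S_k}=1\pm t$ with equal probabilities, where $t=\tanh(b/2)$. For nonempty $A$, let $Y_A$ be the average of $e^{S_k}$ over $A$. A feasible portfolio satisfies $\mathbb E[Y_Ae^{-M_1}]\le1$, so $M_0\ge\mathbb E[\log Y_A]$. By symmetry, $M_k=\log Y_A$ is feasible. Thus $V(A)=\mathbb E[\log Y_A]$.

It follows that $V\to0$. Since $\log(1+z)\le z-z^2/4$ for $|z|<1$, we also have $V_m\le-t^2/(4m)$. This completes the proof of Theorem 2.3. □

### 4.2 Power losses

Here the logarithm comes from liabilities that end at a random date. Fix $p>1$. Since $\Delta_p$ is nonincreasing in $m$, it is enough to treat $\mu$ above a threshold depending on $p$. All constants below depend only on $p$.

*Step 1: The benchmark.* Let $L=\lfloor\mu^{1/4}\rfloor$, $K=2L+1$ and $\beta=2^p\alpha K/L\le1/2$. Divide the dates into $K$ consecutive blocks of equal length, labelled $1,\dots,K$, and let $j(k)$ be the block containing $k$. Define windows $W_i=\{i+1,\dots,i+L\}$, with labels taken modulo $K$.

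Let $I$ be uniform on the labels, and let the $\xi_k$ be independent Bernoulli variables of mean $\beta$, independent of $I$. Set
$$\mathcal F_k=\sigma(I,\xi_1,\dots,\xi_k),\qquad S_k=\xi_k1_{\{j(k)\in W_I\}},\qquad k\ge1.$$
Lemma 4.1 and the law of large numbers give $\liminf V\ge1/2$.

Fix a set $A$ of at most $m$ dates. Enlarge it so that $|A|\le3m$ and each block $j$ contains $m_j\ge m/K$ of its dates. For $j\in W_i$, put
$$t_{ij}=\beta\sum_{j'\in W_i,\ j'\ge j}m_{j'}\ \ge\ \mu/K\ \ge\ 1.$$
The function $\varphi(z)=1\wedge((\frac12-z)^+)^p$ is bounded, and smooth near zero. So there are $c>0$ and $C\ge1$ with
$$\varphi(z)\le2^{-p}-c(z-Cz^2),\qquad z\in\mathbb R.\tag{4.1}$$

*Step 2: Betting on the monitored liabilities.* Let $\theta=1/(24C)$ and
$$N_k=\sum_{s\in A,\ s\le k,\ j(s)\in W_I}\frac{\theta(\xi_s-\beta)}{t_{I,j(s)}}.$$
For $j\in W_i$, we have $\sum_{j'\in W_i,\,j'\le j}\beta m_{j'}/t_{ij'}^2\le2/t_{ij}$. Indeed, the term $j'=j$ is at most $1/t_{ij}$. Each earlier term is at most the increment of $1/t_{i,\cdot}$ to the next block of $W_i$, and these increments telescope.

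Hence, for $k\in A$ in block $j\in W_i$, and given $I=i$ and $\xi_k=1$, the variable $N_k$ has mean at least $\theta/(2t_{ij})$ and second moment at most $3\theta^2/t_{ij}$. It follows that
$$\mathbb E[N_k-2CN_k^2\mid S_k=1]\ge f(j):=\frac1L\sum_{i:\,j\in W_i}\frac{\theta}{4t_{ij}}.\tag{4.2}$$

The windows $W_1,\dots,W_L$ do not wrap around. For $1\le s\le L$, we therefore have $\sum_{i=1}^Lt_{i,i+L+1-s}\le s\beta|A|$. By the Cauchy–Schwarz inequality, the sum of the reciprocals is at least $L^2/(s\beta|A|)$. Thus
$$\bar f:=\frac1K\sum_jf(j)\ge\frac{\theta L}{4K\beta|A|}\sum_{s=1}^L\frac1s\ge\frac{\theta}{432\cdot2^p}\,\frac{\log\mu}{\mu}.\tag{4.3}$$

*Step 3: Turning the gain into initial capital.* With labels modulo $K$, let
$$x_i=K\bar f-L\big(f(i)+f(i-L)\big).$$
We have $j\in W_i$ exactly when $i\in\{j-L,\dots,j-1\}$. As $i$ runs over this set, $i$ and $i-L$ together cover each label other than $j$ once. Consequently
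$$\mathbb E[x_I\mid S_k=1]=f(j(k)),\qquad\mathbb E[x_I]=\bar f,\qquad|x_i|\le K\max f\le K^2/\mu\le9\mu^{-1/2}.$$

Let $\varepsilon=200C/\mu$, which is at most $\mu^{-1/2}$ for large $\mu$. Put $z_k=\varepsilon-x_I+N_k$ and $M_k=\mathbb E_k[(\frac12+z_n)^+]$. Then $M_k\ge(\frac12+z_k)^+$ for $k\ge1$, so the loss at date $k$ is at most $S_k\varphi(z_k)$. Since $z_k^2\le2N_k^2+200/\mu$, (4.2) gives $\mathbb E[z_k-Cz_k^2\mid S_k=1]\ge0$ for $k\in A$. By (4.1), all constraints in $A$ hold.

For large $\mu$ we have $|\varepsilon-x_I|\le1/4$, so $(\frac12+z_n)^-\le64N_n^4$. Given $I$, the variable $N_n$ is a sum of independent centred terms bounded by $K/\mu$, with total variance at most $2K/\mu$. Hence $\mathbb E[N_n^4]\le14K^2/\mu^2$, and
$$M_0\le\tfrac12+\varepsilon-\bar f+64\,\mathbb E[N_n^4]\le\tfrac12-\bar f+O(1/\mu).$$
Together with (4.3), this proves the lower bound on $\Delta_p$. □

**Remark 4.2** This lower bound persists if wealth is unrestricted. By (3.2), the bound of Lemma 4.1 then decreases by $\mathbb E[(1-\Sigma)^+M_n^-]$. This term tends to zero by Hölder's inequality, because $\mathbb E[(M_n^-)^p]\le\alpha$. So in the markets of Theorem 2.3, no power loss with $p>1$ achieves the rate $1/m$ of the exponential loss.

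### 4.3 Quantile constraints

Let $\beta=2\alpha\le1/4$. Let the $S_k\in[0,1]$ be i.i.d. with $\mathbb P(S_k>x)=\beta(1-x)$ for $0\le x\le1$. All of them are revealed at date 1. In addition, an independent uniform variable is revealed at each date.

*Step 1: The full price.* Let $n=d^2$, and let $M$ be feasible with values in $[0,1]$. Its martingale part $N$ satisfies
$$\mathbb E[(N_k-N_{k-1})^2]\le\mathbb E[(1-M_k)^2]-\mathbb E[(1-M_{k-1})^2].$$
For $0\le j<d$, let $O_j=\max_{jd\le k\le jd+d}(N_k-N_{jd})$. Doob's inequality gives $\sum_j\mathbb E[O_j^2]\le4$. On the block of dates $jd<k\le jd+d$, we have $M_k\le M_{jd}+O_j$.

Let $e_d$ be the expected uniform distance between the distribution function of $S_1$ and its empirical version from $d$ samples. By the Glivenko–Cantelli theorem, $e_d\to0$. Averaging the constraints block by block gives
$$\alpha\ge\beta(1-M_0-2d^{-1/2})-e_d.$$
Hence $\liminf V\ge1/2$.

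*Step 2: A cheaper hedge for $m$ dates.* Let $g=\lceil10\mu^{1/3}/\beta\rceil\ge40$ and $\varepsilon=1/(\beta g)$, so that $\mu^{-1/3}/11\le\varepsilon\le\mu^{-1/3}/10$. Enlarge a given set of $m$ dates and divide it into $\lceil m/g\rceil$ successive groups of $g$ dates. Start with $M_0=\frac12-\varepsilon/20$.

Suppose that the wealth just before a group is $x$. Call the group *favourable* if $x\in[\varepsilon,1-\varepsilon]$, some benchmark value of the group lies in $(x,x+\varepsilon]$, and none lies in $(x-\varepsilon,x]$. In that case, make a fair bet of size $\varepsilon$, settled at the first date of the group. Make no other trades. This defines a martingale with values in $[0,1]$.

Its variance is at most $\lceil m/g\rceil\varepsilon^2\le2\mu\varepsilon^3+\varepsilon^2\le0.012$. By Chebyshev's inequality, $x\in[\varepsilon,1-\varepsilon]$ with probability at least $0.9$. The benchmark values of the group are independent of $x$. Given such an $x$, the group is favourable with probability at least $(1-2/g)^{g-1}\ge1/8$.

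Losing the bet adds no shortfall in the group, and winning it removes at least one. The expected number of dates in the group with $M_k<S_k$ is therefore at most
$$g\beta(1-M_0)-\frac{0.9}{16}=g\alpha+\frac1{20}-\frac{0.9}{16}\le g\alpha.$$
By symmetry within the group, each of its constraints holds. Thus $\Delta_0\ge\varepsilon/20\ge\mu^{-1/3}/220$. This completes the proof of Theorem 2.2. □

### 4.4 Two cases without reduction

**Next-period constraints** Consider the constraints $\mathbb E_{k-1}[\ell_p(M_k-S_k)]\le\alpha$ of [12], with $p\ge1$ and $\alpha<1$. Let $T$ be uniform on $\{2,\dots,n\}$, let $\mathcal F_k=\sigma(T)$ for $k\ge1$, and let $S_k=1_{\{T=k\}}$. The full price is $1-\alpha^{1/p}$. The constraints in a set $A$ are met by $M_k=1_{\{T\in A\}}$, $k\ge1$, which costs at most $|A|/(n-1)$. No bounded number of dates approximates the price as $n\to\infty$.

**Quantile constraints with atoms** Let $\Omega$ consist of $4N$ equally likely points, revealed at date 1. Let $\alpha_k=1/4$, and let $S_k$ run through the indicators of all sets of $2N$ points. If all constraints hold, then $\{M_1<1\}$ has at most $N$ points, so $V\ge3/4$.

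Any $m$ of these sets generate a partition into at most $2^m$ cells. Hold wealth zero on half of each cell, rounded down, and wealth one elsewhere. This gives $V_m\le\frac12+2^m/(8N)$. Letting $N\to\infty$ shows that atomlessness cannot be dropped from Assumption 2.1.

## Appendix A: Technical lemmas

**Lemma A.1** *Under Assumption 2.1, the set of vectors $\big(M_0,(\mathbb E[\ell(M_k-S_k)])_{k\le n}\big)+\mathbb R_+^{n+1}$, with $M$ admissible, is convex.*

*Proof* For $p\ge1$, take convex combinations of portfolios. For $p=0$, let $M,M'$ be admissible and $t\in(0,1)$. Consider the measures on $\mathcal F_1$
$$D\mapsto\mathbb E^{\mathbb Q}[M_11_D],\qquad D\mapsto\mathbb P(D\cap\{M_k<S_k\}),\quad k\le n,$$
and their analogues for $M'$. They are finite and atomless. By Lyapunov's convexity theorem, some $D\in\mathcal F_1$ carries the fraction $t$ of each of them. The process equal to $tM_0+(1-t)M'_0$ at date 0, and to $M_k1_D+M'_k1_{D^c}$ afterwards, is admissible and realizes the convex combination. □

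**Lemma A.2** *Under Assumption 2.1 with $p\ge1$, formula (3.4) holds.*

*Proof* The inequality "$\ge$" follows from (3.3) and the definition of $G_k$.

We next show that $\mathcal Y=\{(Z_kq_k)_k:Z\in\mathcal Z,\ q\text{ a plan}\}$ is convex. Given $(Z,q)$, $(Z',q')$ and $t\in(0,1)$, put
$$y_k=tZ_kq_k+(1-t)Z'_kq'_k,\qquad w_k=\frac{tZ_{k-1}r_k}{tZ_{k-1}r_k+(1-t)Z'_{k-1}r'_k},$$
with $w_k=1$ if the denominator vanishes. Define $Z''_0=1$ and
$$\frac{Z''_k}{Z''_{k-1}}=w_k\frac{Z_k}{Z_{k-1}}+(1-w_k)\frac{Z'_k}{Z'_{k-1}}.$$
Since $w$ is predictable with values in $[0,1]$, we have $Z''\in\mathcal Z$. Let $q''_k=y_k/Z''_k$. Induction on $k$ gives
$$Z''_kr''_{k+1}=tZ_kr_{k+1}+(1-t)Z'_kr'_{k+1}\ge0.$$
So $q''$ is a plan and $y\in\mathcal Y$.

Let $\mathcal X$ be the set of adapted processes $(X_k)_{k=1}^n$ with values in $[0,1]$. It is convex and weakly compact in $L^2(\mathbb P)^n$. By the superhedging theorem for American claims [9, Chaps. 6 and 7], each $X\in\mathcal X$ is dominated by a portfolio with initial value $\sup_{\mathbb Q\in\mathcal Q}\sup_\tau\mathbb E^{\mathbb Q}[X_\tau]$. Stopping times define plans, and the density processes of $\mathcal Q$ belong to $\mathcal Z$. Therefore
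$$F(\lambda)\le\inf_{X\in\mathcal X}\sup_{y\in\mathcal Y}\sum_k\mathbb E[y_kX_k+\lambda_k\ell_p(X_k-S_k)].$$
The functional is affine and $L^1$-continuous in $y$. It is convex and $L^2$-continuous on $\mathcal X$, hence weakly lower semicontinuous. Sion's minimax theorem [16] allows us to exchange the infimum and the supremum.

The infimum is then attained pointwise by an adapted process. If $\lambda_k=0$, take $X_k=0$. Otherwise take $X_k=S_k1_{\{y_k\le\lambda_k\}}$ for $p=1$, and $X_k=(S_k-(y_k/(p\lambda_k))^{1/(p-1)})^+$ for $p>1$. This gives "$\le$". □
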